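# One redundant instrument suffices: a short proof of the coverage bound for LSTDQ

Claude

*Autonomous unpublished manuscript*

## Abstract

Amortila, Huang, Krishnamurthy and Jiang (2026) showed that, when the target value function is linearly realizable, the return estimate of LSTDQ satisfies

$$
\text{Evaluation error}\;\lesssim\;\frac{V_{\max}}{1-\gamma}\sqrt{\frac{C^\pi_\phi\log(1/\delta)}{n}}+o(1/\sqrt n)
$$

after a burn-in, where $C^\pi_\phi$ is their *feature-dynamics coverage*. Their proof combines a covering argument, two uses of the matrix Bernstein inequality, and perturbation bounds for matrix inverses and square roots.

We give a proof that uses none of these. We append one **redundant instrument** to the LSTDQ equations, which leaves the estimator unchanged. The theorem then follows from the concentration of a single sample mean, which we prove from scratch. The error is never split into a leading term and a remainder. The resulting bound has no $o(1/\sqrt n)$ term, and its burn-in does not involve the dimension. We also give a short proof of the companion bound with empirical coverage.

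## 1 Introduction

A guarantee for off-policy evaluation (OPE) should say how well the data *covers* the policy being evaluated. For linear OPE under realizability alone, Amortila et al. (2026) identified a parameter that does so, the feature-dynamics coverage $C^\pi_\phi$. Their main result (their Theorem 1) is that for $n\ge n_0$, with probability at least $1-\delta$, the LSTDQ estimate $\widehat J$ of the return $J(\pi)$ obeys

$$
|\widehat J-J(\pi)|\;\lesssim\;\frac{V_{\max}}{1-\gamma}\sqrt{\frac{C^\pi_\phi\log(1/\delta)}{n}}+o(1/\sqrt n). \tag{1}
$$

Both $n_0$ and the last term may depend on the dimension $d$ and on $1/\sigma_{\min}(A)$, where $A$ is the matrix of the population LSTDQ equations.

The difficulty in Eq. (1) is to keep $d$ and $\sigma_{\min}(A)$ out of the leading term. The existing routes to such a bound (Section 3) split the error in two, and this has three costs:

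1. **Several concentration events.** The noise in the target direction, the full noise vector, and the empirical matrices are each controlled separately.
2. **Matrix perturbation.** The inverse $\widehat A^{-1}$ is compared with $A^{-1}$. The original proof also compares the square roots of the empirical and population covariances.
3. **A remainder.** A product of errors survives in the final bound. In the original proof it is of order $n^{-3/4}$.

In this paper we avoid the split. We return to the elementary argument that bounds the *parameter* error of a perturbed linear system, and run it on a system with one extra equation. That equation is a linear combination of the others, scaled so that its population residual is the return error in units of $\sqrt{C^\pi_\phi}/(1-\gamma)$. A single inequality, Eq. (9), then gives both the invertibility of $\widehat A$ and the error bound.

## 2 Preliminaries

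We work in the setting of Amortila et al. (2026) and keep their notation where possible.

**Markov Decision Process (MDP).** Fix an MDP with finite state and action spaces $\mathcal S,\mathcal A$, transition kernel $P$, random rewards in $[0,R_{\max}]$, discount $\gamma\in[0,1)$ and initial distribution $\mu_0$. The target policy $\pi$ has an action-value function $Q^\pi$ with values in $[0,V_{\max}]$, where $V_{\max}=R_{\max}/(1-\gamma)$. Its return is $J(\pi)=\mathbb E_{s_0\sim\mu_0,a_0\sim\pi}[Q^\pi(s_0,a_0)]$.

**Linear OPE.** The dataset $\mathcal D$ contains $n$ independent copies of $(s,a,r,s',a')$. Here $(s,a)\sim\mu^D$, the reward $r$ and next state $s'$ come from the MDP, and $a'\sim\pi(\cdot\mid s')$. We write $\mathbb E$ for expectation and $\mathbb E_{\mathcal D}$ for the sample average. A feature map $\phi:\mathcal S\times\mathcal A\to\mathbb R^d$ is given.

**Assumption 1 (Bounded, realizing features).** For all $(s,a)$, $\|\phi(s,a)\|\le B_\phi$ and $Q^\pi(s,a)=\phi(s,a)^\top\theta^\star$, for some fixed $\theta^\star\in\mathbb R^d$.

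Thus $J(\pi)=\phi_0^\top\theta^\star$, where $\phi_0=\mathbb E_{s_0\sim\mu_0,a_0\sim\pi}[\phi(s_0,a_0)]$.

**Mathematical Notation.** The norm $\|\cdot\|$ is Euclidean for vectors and Frobenius for matrices. In particular $\|Mz\|\le\|M\|\|z\|$ and $\|yz^\top\|=\|y\|\|z\|$. The symbol $\lesssim$ hides an absolute constant, and $\delta\in(0,1)$ throughout.

### 2.1 LSTDQ

For one data tuple, write

$$
\phi=\phi(s,a),\qquad x=\phi(s,a)-\gamma\phi(s',a'),\qquad \varepsilon=r-x^\top\theta^\star .
$$

The noise $\varepsilon$ is the difference between $r+\gamma Q^\pi(s',a')$ and $Q^\pi(s,a)$, both of which lie in $[0,V_{\max}]$. Together with the Bellman equation, this gives

$$
\mathbb E[\varepsilon\mid s,a]=0,\qquad |\varepsilon|\le V_{\max},\qquad \|x\|\le 2B_\phi. \tag{2}
$$

Eq. (2) also holds if $\phi(s',a')$ is replaced by its average over $a'\sim\pi$, so the proofs cover both versions of LSTDQ.

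Let $\Sigma=\mathbb E[\phi\phi^\top]$ and $A=\mathbb E[\phi x^\top]$, with sample versions $\widehat\Sigma$ and $\widehat A$.

**Assumption 2 (Invertibility).** Neither $\Sigma$ nor $A$ is singular.

When $\widehat A$ is invertible, LSTDQ outputs $\widehat\theta=\widehat A^{-1}\mathbb E_{\mathcal D}[\phi r]$ and $\widehat J=\phi_0^\top\widehat\theta$. Hence

$$
\widehat A(\widehat\theta-\theta^\star)=\mathbb E_{\mathcal D}[\phi\varepsilon],\qquad \widehat J-J(\pi)=\phi_0^\top(\widehat\theta-\theta^\star). \tag{3}
$$

The population and empirical coverage parameters are

$$
C^\pi_\phi=(1-\gamma)^2\,\phi_0^\top A^{-1}\Sigma A^{-\top}\phi_0,\qquad
\widehat C^\pi_\phi=(1-\gamma)^2\,\phi_0^\top\widehat A^{-1}\widehat\Sigma\widehat A^{-\top}\phi_0 .
$$

If $\widehat A$ is singular we set $\widehat C^\pi_\phi=\infty$, and any bound containing it is vacuous. Finally, let

$$
\kappa:=2B_\phi^2/\sigma_{\min}(A).
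$$

Since $\|A\|\le 2B_\phi^2$, we have $\kappa\ge1$.

## 3 Related Works

**Directional Bounds.** Amortila et al. (2026) write the error as the inner product of $\widehat\Sigma^{1/2}\widehat A^{-\top}\phi_0$ with a whitened noise vector. They then show that the first vector approaches its population version.

The shortest other route we know to Eq. (1) is the classical linearization

$$
\widehat J-J(\pi)=\phi_0^\top A^{-1}\mathbb E_{\mathcal D}[\phi\varepsilon]+\phi_0^\top(\widehat A^{-1}-A^{-1})\,\mathbb E_{\mathcal D}[\phi\varepsilon]. \tag{4}
$$

Xia, Wainwright and Newey (2024, Theorem 2) prove a bound of this form for instrumental-variable (IV) regression. It retains a random factor involving $\widehat A^{-1}$, so reaching Eq. (1) also takes concentration of $\widehat A$ and a perturbation step. Duan, Jia and Wang (2020) use a first-order expansion for fitted Q-iteration under Bellman completeness.

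For finite horizons, Li and Jiang (2026) give a very short proof of a dimension-free bound with empirical coverage. It requires that the weights at each step do not depend on later randomness. In discounted LSTDQ, $\widehat A$ and the noise depend on the same next states, so that argument does not apply.

**Sources of the Ingredients.** The IV view of LSTD goes back to Bradtke and Barto (1996). Our extra instrument is, up to scale, the weight function of minimax weight learning in the linear case (Uehara et al., 2020; Zhang and Jiang, 2024). Amortila et al. (2026, Section 5.4) observe that its second moment is $C^\pi_\phi$.

Absorbing a small perturbation into the left-hand side is standard for parameter error; see Kuchibhotla et al. (2019, Theorem 2.1) for a least-squares bound of this kind. Stacking the two sides of a linear system into one matrix is familiar from total least squares (Golub and Van Loan, 1980).

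Lemma 1 is a form of the vector Bernstein inequality of Pinelis and Sakhanenko (1986), and our proof of it is a variant of the potential argument of Pinelis (1994). The Gaussian integral in the proof of Theorem 2 is the device used by Hsu, Kakade and Zhang (2012). Our contribution is the scaled matrix in Eq. (5) and the deduction of the population bound from it.

## 4 Finite-sample Analysis via a Redundant Instrument

**Warm-up: parameter error.** Let $z=\widehat\theta-\theta^\star$. By Eq. (3),

$$
Az=\mathbb E_{\mathcal D}[\phi\varepsilon]+(A-\widehat A)z .
$$

Once $\|A-\widehat A\|\le\sigma_{\min}(A)/2$, the last term has norm at most $\|Az\|/2$. It can then be absorbed, leaving $\|Az\|\le2\|\mathbb E_{\mathcal D}[\phi\varepsilon]\|$. This argument is short, but it misses Eq. (1) because the norm gives no special weight to the direction that determines the return.

**Adding one instrument.** We give that direction a coordinate of its own. Let $g$ be the multiple of $\phi_0^\top A^{-1}\phi$ with unit second moment. Since $g$ is linear in $\phi$, the LSTDQ solution already satisfies $\mathbb E_{\mathcal D}[g\,(r-x^\top\widehat\theta)]=0$. In units where $B_\phi=V_{\max}=1$, we collect all the equations in the rank-one matrix

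$$
X=\begin{pmatrix}g\\ \phi\end{pmatrix}\begin{pmatrix}\varepsilon\\ x/2\end{pmatrix}^{\!\top}\in\mathbb R^{(d+1)\times(d+1)} . \tag{5}
$$

Whatever $d$ and $A$ are, $\mathbb E\|X\|^2\le4$. Applying the warm-up argument to $X$ gives the first theorem below. Both theorems are proved in Appendix A.

**Theorem 1 (Population Coverage Bound).** *Let Assumptions 1 and 2 hold, and let $n\ge n_0:=26\,\kappa^2\log(e/\delta)$. With probability at least $1-\delta$, $\widehat A$ is invertible and*

$$
|\widehat J-J(\pi)|\le\frac{5V_{\max}}{1-\gamma}\sqrt{\frac{C^\pi_\phi\log(e/\delta)}{n}} .
$$

**Theorem 2 (Empirical Coverage Bound).** *Let Assumptions 1 and 2 hold, and let $n\ge1$. With probability at least $1-\delta$, simultaneously for all initial distributions,*

$$
|\widehat J-J(\pi)|\le\frac{2V_{\max}}{1-\gamma}\sqrt{\frac{\widehat C^\pi_\phi\,(d+\log(1/\delta))}{n}} .
$$

**Strength of the Statements.** These are Theorems 1 and 2 of Amortila et al. (2026), under the same assumptions and with explicit constants. The difference between $\log(e/\delta)$ and $\log(1/\delta)$ is dealt with at the end of Appendix A.

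Theorem 1 is somewhat stronger than the original. The original proof needs a burn-in of order $\kappa^2\log(d/\delta)$ and leaves an $O(n^{-3/4})$ remainder. Here the burn-in has no $d$, and there is no remainder.

## 5 Understanding the Argument

### 5.1 Comparison with Earlier Proofs

The table lists what each route to Eq. (1) uses.

| | Amortila et al. (2026) | Linearization, Eq. (4) | This paper |
|---|---|---|---|
| Quantities concentrated | directional noise, noise vector (by a net), $\widehat A$, $\widehat\Sigma$ | directional noise, noise vector, $\widehat A$ | the mean of $X$ |
| Perturbation bounds | inverse and square root | inverse | none |
| Invertibility of $\widehat A$ | separate step | separate step | same inequality as the error bound |
| Remainder | $O(n^{-3/4})$ | $O(n^{-1})$ | none |

The three quantities used by linearization all appear as blocks of $\mathbb E_{\mathcal D}[X]$. The scaling in Eq. (5) is what lets one norm control them together, at the cost of only a constant in the leading term. The conditioning of $A$ affects the largest value of $\|X\|$ and the absorption step, but not the bound $\mathbb E\|X\|^2\le4$. This is why $\kappa$ appears only in the burn-in.

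### 5.2 Recovering Function Estimation

The extra instrument may be vector-valued. For a distribution $\nu$ on $\mathcal S\times\mathcal A$, Amortila et al. (2026, Appendix D) consider

$$
C^\pi_{\rm fn}=(1-\gamma)^2\,\mathbb E_{(s,a)\sim\nu}\big[\phi(s,a)^\top A^{-1}\Sigma A^{-\top}\phi(s,a)\big].
$$

Their function-estimation bound uses the empirical version of this quantity, holds for all $\nu$ at once, and carries a factor $d$. For a fixed $\nu$, our argument gives a population bound without that factor (see Appendix B for the proof).

**Proposition 1.** *Fix $\nu$. Under the hypotheses of Theorem 1, with probability at least $1-\delta$, $\widehat A$ is invertible and*

$$
\Big(\mathbb E_{(s,a)\sim\nu}\big[(\phi(s,a)^\top\widehat\theta-Q^\pi(s,a))^2\big]\Big)^{1/2}\le\frac{5V_{\max}}{1-\gamma}\sqrt{\frac{C^\pi_{\rm fn}\log(e/\delta)}{n}} .
$$

## 6 Conclusion and Discussion

The feature-dynamics coverage bound is an ordinary norm bound for a linear system with one redundant equation. Seen this way, it needs one concentration event and has no lower-order term. The argument does not remove $\sigma_{\min}(A)$ from the burn-in. It also leaves open whether the $d$ in Theorem 2 can be dropped, for a fixed initial distribution and $\gamma>0$, without any burn-in.

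## Appendix A: Proofs of Section 4

Rescaling the features changes none of $\widehat J$, $C^\pi_\phi$, $\widehat C^\pi_\phi$ or $\kappa$. Rescaling the rewards multiplies both sides of each bound by the same factor. We may therefore take $B_\phi=V_{\max}=1$, so that

$$
\|\phi\|\le1,\qquad\|x\|\le2,\qquad|\varepsilon|\le1,\qquad\sigma_{\min}(A)=2/\kappa .
$$

The two proofs are independent of each other.

### A.1 Proof of Theorem 2

Condition on the pairs $(s_i,a_i)_{i\le n}$. Let $\Phi\in\mathbb R^{n\times d}$ have rows $\phi(s_i,a_i)^\top$, and let $\Pi$ be the orthogonal projection onto its column space, of rank $k\le d$.

The entries of $\boldsymbol\varepsilon=(\varepsilon_1,\dots,\varepsilon_n)$ are independent, centered and in $[-1,1]$. By convexity, $\mathbb Ee^{t\varepsilon_i}\le\cosh t\le e^{t^2/2}$ for all real $t$. Take an independent $G\sim N(0,I_n)$. Integrating $e^{\langle G,\Pi\boldsymbol\varepsilon\rangle/\sqrt2}$ in the two possible orders gives

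$$
\mathbb E\,e^{\|\Pi\boldsymbol\varepsilon\|^2/4}=\mathbb E\,e^{\langle\Pi G,\boldsymbol\varepsilon\rangle/\sqrt2}\le\mathbb E\,e^{\|\Pi G\|^2/4}=2^{k/2}\le e^d .
$$

By Markov's inequality, $\|\Pi\boldsymbol\varepsilon\|^2\le4(d+\log(1/\delta))$ with probability at least $1-\delta$. This event does not involve $\phi_0$. If $\widehat A$ is invertible, Eq. (3) and Cauchy–Schwarz give

$$
|\widehat J-J(\pi)|=\frac1n\big|\langle\Phi\widehat A^{-\top}\phi_0,\ \Pi\boldsymbol\varepsilon\rangle\big|\le\frac1{1-\gamma}\sqrt{\frac{\widehat C^\pi_\phi}{n}}\;\|\Pi\boldsymbol\varepsilon\| ,
$$

where we used $\Pi\Phi=\Phi$ and $\Phi^\top\Phi=n\widehat\Sigma$. ∎

### A.2 Proof of Theorem 1

**The instrument.** Let $c=\sqrt{C^\pi_\phi}/(1-\gamma)$, which is positive unless $\phi_0=0$. Set $u=A^{-\top}\phi_0/c$, or $u=0$ if $\phi_0=0$, and let $g=u^\top\phi$. Then $\phi_0^\top=c\,u^\top A$ and $\mathbb E[g^2]=u^\top\Sigma u\le1$. Moreover,

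$$
|g|\le\|u\|\le\frac\kappa2\|A^\top u\|=\frac\kappa2\big\|\mathbb E[gx]\big\|\le\kappa\,\mathbb E|g|\le\kappa . \tag{6}
$$

**The event.** The matrix $X$ of Eq. (5) satisfies $\|X\|^2\le2(g^2+1)$. Hence $\mathbb E\|X\|^2\le4$ and $\|X\|\le2\kappa$. Apply Lemma 1 (Appendix C) to $X/2$. With probability at least $1-\delta$,

$$
\big\|\mathbb E_{\mathcal D}[X]-\mathbb E[X]\big\|\le\eta:=5\sqrt{\log(e/\delta)/n}. \tag{7}
$$

We work on this event. Since $n\ge n_0$, we have $\eta\kappa<1$.

**The inequality.** Let $t\in\mathbb R$ and $z\in\mathbb R^d$ be any solution of $\widehat Az=t\,\mathbb E_{\mathcal D}[\phi\varepsilon]$. From Eq. (5),

$$
X\begin{pmatrix}t\\-2z\end{pmatrix}=\begin{pmatrix}u^\top\\ I\end{pmatrix}\big(t\,\phi\varepsilon-\phi x^\top z\big). \tag{8}
$$

So the matrix $\mathbb E_{\mathcal D}[X]$ maps $(t,-2z)$ to $0$. Since $\mathbb E[\phi\varepsilon]=0$, the matrix $\mathbb E[X]$ maps it to $-(u^\top Az,\,Az)$. Eq. (7) and the bound $2\|z\|\le\kappa\|Az\|$ now give

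$$
(u^\top Az)^2+\|Az\|^2\;\le\;\eta^2\big(t^2+4\|z\|^2\big)\;\le\;\eta^2t^2+(\eta\kappa)^2\|Az\|^2 . \tag{9}
$$

We use this twice, recalling that $\eta\kappa<1$.

- Take $t=0$ and any $z\in\ker\widehat A$. Then Eq. (9) forces $Az=0$, so $z=0$. Thus $\widehat A$ is invertible.
- Take $t=1$ and $z=\widehat\theta-\theta^\star$, as Eq. (3) allows. Then Eq. (9) gives $|u^\top Az|\le\eta$. Thus $|\widehat J-J(\pi)|=c\,|u^\top Az|\le c\eta$. ∎

**Remark on the logarithm.** For $\delta\le1/2$ we have $\log(e/\delta)\le3\log(1/\delta)$, so Theorem 1 gives Eq. (1). The original proof absorbs constants inside the logarithm in the same way.

Eq. (1) also holds as written for $\delta>1/2$, with an unspecified $n_0$. By the law of large numbers, $\widehat A\to A$ in probability, so $\widehat A$ is invertible with probability tending to one. If $c=0$, the error is then zero. If $c>0$, Eq. (3) and the central limit theorem show that $\sqrt n(\widehat J-J(\pi))/c$ converges in law to a centered Gaussian of variance $\mathbb E[g^2\varepsilon^2]\le1$. Such a variable has absolute value at least $2\sqrt{\log(1/\delta)}$ with probability at most $\delta^2<\delta$.

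## Appendix B: Proofs of Section 5

**Proof of Proposition 1.** Normalize as in Appendix A. Let $F$ be the matrix with rows $\sqrt{\nu(s,a)}\,\phi(s,a)^\top$, so that the quantity to be bounded is $\|F(\widehat\theta-\theta^\star)\|$. Let $c=\sqrt{C^\pi_{\rm fn}}/(1-\gamma)$. Set $U=FA^{-1}/c$, or $U=0$ if $F=0$, and let $g=U\phi$.

Then $\mathbb E\|g\|^2=\operatorname{tr}(U\Sigma U^\top)\le1$. As in Eq. (6),

$$
\|g\|\le\|U\|\le\frac\kappa2\|UA\|=\frac\kappa2\big\|\mathbb E[gx^\top]\big\|\le\kappa .
$$

Define $X$ by Eq. (5) with this vector $g$. Again $\|X\|^2\le2(\|g\|^2+1)$, so Eqs. (7)–(9) hold with $U$ in place of $u^\top$ and $\|UAz\|^2$ in place of $(u^\top Az)^2$. The case $t=0$ shows that $\widehat A$ is invertible. The case $t=1$, $z=\widehat\theta-\theta^\star$ gives $\|Fz\|=c\,\|UAz\|\le c\eta$. ∎

## Appendix C: Technical Tools

**Lemma 1 (Vector Bernstein).** *Let $Z_1,\dots,Z_n$ be independent copies of a random vector $Z$ in a Euclidean space, with $\mathbb E\|Z\|^2\le1$ and $\|Z\|\le\kappa$. Let $\ell=\log(e/\delta)$ and $n\ge4\kappa^2\ell$. With probability at least $1-\delta$,*

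$$
\Big\|\frac1n\sum_{i=1}^nZ_i-\mathbb EZ\Big\|\le\frac52\sqrt{\frac\ell n}.
$$

**Proof.** The vectors $Y_i=\sqrt{\ell/n}\,(Z_i-\mathbb EZ)$ are centered, with $\|Y_i\|\le1$ and $\mathbb E\|Y_i\|^2\le\ell/n$.

Let $h(y)=\sqrt{1+\|y\|^2}$. Fix $y$ and put $D=h(y+Y_i)-h(y)$. Since $h$ is 1-Lipschitz, $|D|\le\|Y_i\|\le1$. Jensen's inequality, $\mathbb EY_i=0$ and $h\ge1$ give

$$
\mathbb ED\le\sqrt{h(y)^2+\ell/n}-h(y)\le\frac{\ell}{2n}.
$$

Because $e^D\le1+D+D^2$ for $|D|\le1$, it follows that $\mathbb Ee^D\le e^{3\ell/(2n)}$.

Apply this conditionally with $y=Y_1+\dots+Y_{i-1}$, for $i=n,\dots,1$. As $h(0)=1$, we obtain

$$
\mathbb E\,e^{h(Y_1+\dots+Y_n)}\le e^{1+3\ell/2}.
$$

By Markov's inequality, with probability at least $1-\delta$,

$$
\Big\|\sum_iY_i\Big\|\le h\Big(\sum_iY_i\Big)\le1+\frac{3\ell}2+\log\frac1\delta=\frac{5\ell}2 .
$$

Dividing by $\sqrt{n\ell}$ gives the claim. ∎
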